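# MINIMAX INTEGRATED SQUARE ERRORS FOR NONSTATIONARY MARKOV PROCESSES AND THE COST OF IRREVERSIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\mathbf R^d$-valued Markov processes that satisfy Dobrushin's condition and have a bounded transition density, Hölder of order $s$ in each variable. The initial law is arbitrary and no tail condition is imposed. If the forward and backward transition laws are everywhere within total variation distance $\delta$, the minimax mean integrated square error after $t$ transitions is of order
$$t^{-s/(s+d)}+\delta^{2d/(s+2d)}\,t^{-s/(s+2d)},$$
uniformly in $0\le\delta\le1$. This holds for the stationary joint density of two consecutive states, and for the transition density from a fixed state at which the invariant density is at least a small positive constant. Thus reversibility changes the exponent. The recursive Wolverton–Wagner estimator of the joint density attains the optimal order for $\delta=1$, but no deterministic bandwidths make it do so for $\delta=0$. Almost sure upper and lower bounds are also given.

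## 1. Introduction

Consider a homogeneous Markov process $\{x_t\}$ in $\mathbf R^d$ with transition density $q(y|x)$ and invariant density $\gamma$. Put
$$f(x,y):=\gamma(x)q(y|x),\qquad p(y|x):=f(y,x)/\gamma(x),$$
so that $p$ is the transition density of the time reversal. Let $\tau$ be one of the functions $\gamma$, $f$, $q(\cdot|x)$, $p(\cdot|x)$. The *integrated square error* (ISE) of an estimator $\tilde\tau_t$ based on $x_0,\dots,x_t$ is $\|\tilde\tau_t-\tau\|^2$, the norm being that of $L_2$ on the whole space. The minimax *mean integrated square error* (MISE) over a class $\mathcal C$ of processes is
$$\mathcal R_t(\tau,\mathcal C):=\inf_{\tilde\tau_t}\ \sup_{\mathcal C}\ \mathrm E\|\tilde\tau_t-\tau\|^2. \tag{1.1}$$

Hernández-Lerma [7] proved that the ISE of the recursive Wolverton–Wagner (WW) estimators [16] of $\gamma$, $f$ and $q(\cdot|x)$ tends to zero in mean and almost surely (a.s.). He assumed Dobrushin's condition and a bounded Lipschitz $q$, with no condition on the tails. We determine how fast the convergence can be under these hypotheses, and under their analogue for any smoothness $s>0$. In his case, $s=1$, the orders of (1.1) are as follows, with $\gamma(x)$ bounded below by a small constant for the conditional densities.

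| Target | All processes | Reversible processes |
|---|---|---|
| $f$, $q(\cdot\vert x)$ | $t^{-1/(2d+1)}$ | $t^{-1/(d+1)}$ |
| $\gamma$, $p(\cdot\vert x)$ | $t^{-1/(d+1)}$ | $t^{-1/(d+1)}$ |

For a reversible process, then, the $2d$-dimensional density $f$ is no harder to estimate than its $d$-dimensional marginal. Our main theorem gives the whole passage between the two columns, without logarithmic losses. The optimal estimators do not need to know how close to reversible the process is.

Earlier minimax results for transition densities concern compact sets; see Clémençon [2], Lacour [11] and Sart [13]. There the isotropic rate is $t^{-s/(s+d)}$, with no assumption of reversibility. Bertin, Lacour and Rivoirard [1] find the same exponent for independent pairs and a fixed conditioning point. Löffler and Picard [12] obtain faster rates when the singular values of the transition operator decay rapidly. Greenwood and Wefelmeyer [5] use reversibility to lower asymptotic variances, which leaves the rate unchanged. Rates for WW estimators from i.i.d. data are given in [3].

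The closest results on the whole space are those of Juditsky and Lambert-Lacroix [10] and Goldenshluger and Lepski [4]. They show that, for i.i.d. data and Hölder densities on $\mathbf R^d$, the tails slow the rate to $t^{-s/(s+d)}$. The minimax lower bound for $\gamma$ is therefore theirs, and we borrow their device of perturbing a low, wide plateau. Their formula in dimension $2d$ suggests the rate $t^{-s/(s+2d)}$ for $f$. We show that this rate is correct for general Markov processes, and that the loss relative to the compact case is due entirely to irreversibility.

Section 2 describes the classes of processes. The results are stated in Section 3 and proved in Section 4.

NOTATION. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert norms and inner products, $\|\cdot\|_1$ for the $L_1$-norm, and $z_n:=(x_n,x_{n+1})$. Positive constants $c,C$ may depend on $d,s,L,\bar q,\alpha,\rho$ and the kernel $u$, all introduced below, but not on $t$ or $\delta$. The relation $a\asymp b$ means $cb\le a\le Cb$. We set $0/0:=0$.

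## 2. Preliminaries

Fix $s,L,\bar q>0$ and $0<\alpha<1$, and let $\ell$ be the largest integer smaller than $s$. Let $H(s,L)$ be the set of $C^\ell$ functions on $\mathbf R^d$ whose partial derivatives of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$.

**ASSUMPTION 2.1.** For all $x,x',y\in\mathbf R^d$:

(a) $\|q(\cdot|x)-q(\cdot|x')\|_1\le2\alpha$;

(b) $q(y|x)\le\bar q$;

(c) $q(\cdot|x)$ and $q(y|\cdot)$ belong to $H(s,L)$.

Let $\mathcal M$ be the class of all such processes, with arbitrary initial law. For $s=1$ these are the hypotheses of [7], with Lipschitz constants at most $L$, except that [7] also requires a bounded initial density. The processes in all our lower bounds are stationary, so they meet that requirement too.

By (a), the laws of $x_n$ under any two initial distributions differ by at most $2\alpha^n$ in variation norm, and there is a unique invariant law $\mu$. We use the version $\gamma(y)=\int q(y|x)\mu(dx)$ of its density. A function in $H(s,L)$ that is bounded by $\bar q$ has all derivatives up to order $\ell$ bounded by $C$. Differentiation under the integral and Leibniz's rule therefore give

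**LEMMA 2.2.** *We have $\gamma\le\bar q$ and $\gamma\in H(s,L)$. The density $f$ is at most $\bar q^2$, belongs to $H(s,C)$ in each variable, and has both marginals equal to $\gamma$ everywhere.*

Put $D(x,y):=f(x,y)-f(y,x)$. For $0\le\delta\le1$, let $\mathcal M_\delta$ consist of the processes in $\mathcal M$ with
$$\int|D(x,y)|\,dy\le2\delta\gamma(x)\quad\text{for all }x. \tag{2.1}$$
Equivalently, $\|q(\cdot|x)-p(\cdot|x)\|_1\le2\delta$ whenever $\gamma(x)>0$. Thus $\mathcal M_1=\mathcal M$, while $\mathcal M_0$ is the reversible subclass.

By translation we may take the conditioning state to be the origin. We write $\mathcal M_\delta^\rho$ for the part of $\mathcal M_\delta$ on which $\gamma(0)\ge\rho$, where $\rho>0$.

## 3. Minimax and recursive estimation

Define
$$\varepsilon_t:=t^{-s/(s+d)},\qquad r_t:=t^{-s/(s+2d)},\qquad r_t(\delta):=\varepsilon_t+\delta^{2d/(s+2d)}r_t .$$
The two terms of $r_t(\delta)$ are equal when $\delta=\sqrt{\varepsilon_t}$.

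**THEOREM 3.1.** *There is $\rho_0=\rho_0(d,s,L,\bar q)>0$ such that, for fixed $0<\rho\le\rho_0$, the following hold uniformly in $t\ge2$ and $0\le\delta\le1$:*

(a) $\mathcal R_t(f,\mathcal M_\delta)\asymp r_t(\delta)$;

(b) $\mathcal R_t(q(\cdot|0),\mathcal M^\rho_\delta)\asymp r_t(\delta)$;

(c) $\mathcal R_t(p(\cdot|0),\mathcal M^\rho_\delta)\asymp\mathcal R_t(\gamma,\mathcal M_\delta)\asymp\varepsilon_t$.

*The upper bounds are attained by estimators that do not depend on $\delta$.*

The idea of the upper bound is as follows. For every process in $\mathcal M$, transitions towards states of higher (estimated) invariant density can be estimated at rate $\varepsilon_t$. Only transitions towards lower density are harder. Reversibility determines these from the former, and in general it remains to estimate $D$.

We turn to the estimators of [7]. Let $u$ be a bounded measurable function with $\int u=1$ and $\int(1+|x|^s)|u(x)|\,dx<\infty$, whose moments of orders $1,\dots,\ell$ vanish. For $s=1$ every kernel allowed in [7] qualifies. Put $u_b(x):=b^{-d}u(x/b)$. Given deterministic bandwidths $b_n>0$, the WW estimators are
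$$\hat\gamma_t(x):=\frac1t\sum_{n<t}u_{b_n}(x_n-x),\qquad \hat f_t(x,y):=\frac1t\sum_{n<t}u_{b_n}(x_n-x)\,u_{b_n}(x_{n+1}-y),$$
and $\hat q_t(y|x):=\hat f_t(x,y)/\hat\gamma_t(x)$. Let $I_t$, $\bar I_t$ and $J_t$ be the ISEs of $\hat\gamma_t$, $\hat f_t$ and $\hat q_t(\cdot|0)$.

**THEOREM 3.2.** *Suppose that Assumption 2.1 holds.*

(a) *If $b_n=(n+1)^{-1/(s+d)}$, then $\mathrm EI_t\le C\varepsilon_t$, and $I_t=O(\varepsilon_t)$ a.s.*

(b) *If $b_n=(n+1)^{-1/(s+2d)}$, then $\mathrm E\bar I_t\le Cr_t$, and $\bar I_t=O(r_t)$ a.s. If also $\gamma(0)\ge\rho>0$, then $J_t=O(r_t)$ a.s., and $\mathrm EJ_t\le Cr_t$ provided $u\ge0$.*

(c) *There is $t_0$ such that, for every $t\ge t_0$ and all $b_0,\dots,b_{t-1}>0$, some i.i.d. process in $\mathcal M_0$ has $\mathrm E\bar I_t\ge cr_t$.*

The results of [7] concern a single process, whereas the least favourable process in (1.1) may change with $t$. The last theorem shows that fixing the process gains very little.

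**THEOREM 3.3.** *Let $\omega_k\ge0$ and $\sum_k\omega_k<\infty$. For every sequence of estimators of $f$, or of $q(\cdot|0)$, there is a stationary process in $\mathcal M$ with $\gamma(0)=\rho_0$ for which, a.s.,*
$$\min_{t\le2^k}\ \mathrm{ISE}_t\ \ge\ \omega_k\,r_{2^k}\quad\text{for all large }k.$$
*The same holds for estimators of $\gamma$, with $\varepsilon_{2^k}$ in place of $r_{2^k}$.*

**Remark.** Taking $\omega_k=Ck^{-2}$ gives $\mathrm{ISE}_t\ge r_t/\log^2t$ for all large $t$. Taking $\omega_k$ supported on a sparse set shows that the ISE can exceed any prescribed $o(r_t)$ infinitely often. Hence no estimator improves the a.s. orders of Theorem 3.2 to a fixed smaller order on all of $\mathcal M$.

For $s=1$, the bandwidths in Theorem 3.2 (a) and (b) violate, in every dimension, the conditions $\sum t^{-3/2}b_t^{-d}<\infty$ and $\sum t^{-3/2}b_t^{-2d}<\infty$ used in [7] for a.s. convergence. The estimators we construct for Theorem 3.1 are not recursive, and they use $s,L,\bar q$ and $\rho$.

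## 4. Proofs

For a map $k$ from $\mathbf R^{2d}$ to a separable Hilbert space, write $\bar k:=\iint kf$ for its stationary mean.

**LEMMA 4.1.** *For bounded measurable maps $k_n$ and any initial law,*
$$\mathrm E\Big\|\sum_{n<t}[k_n(z_n)-\bar k_n]\Big\|^2\le C\sum_{n<t}\Big(\iint\|k_n\|^2f+\alpha^n\sup\|k_n\|^2\Big).$$

*Proof.* For $m>n$, conditioning on $z_n$ changes the probability of an event determined by $z_m$ by at most $\varphi=\alpha^{m-n-1}$. Ibragimov's inequality [8] then gives $|\mathrm{Cov}(X,Y)|\le2(\varphi\,\mathrm EX^2\,\mathrm EY^2)^{1/2}$ for real functions $X$ of $z_n$ and $Y$ of $z_m$. Applying it to each coordinate in an orthonormal basis shows that the total variance of the sum is at most $C\sum_n\mathrm E\|k_n(z_n)\|^2$.

The law of $z_n$ is within $2\alpha^n$ of the stationary one in variation norm. Hence
$$\mathrm E\|k_n(z_n)\|^2\le\iint\|k_n\|^2f+2\alpha^n\sup\|k_n\|^2,\qquad \|\mathrm Ek_n(z_n)-\bar k_n\|\le2\alpha^n\sup\|k_n\|.$$
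Sum the last bound and apply the Schwarz inequality. ∎

For $0<b\le1$ and $z=(v,v')$ we use five maps $k_b(z)$, each with a target $\tau$ and an integer $\bar d$. The first four take values in $L_2$ and the last is real.

| | $k_b(z)$ | $\tau$ | $\bar d$ |
|---|---|---|---|
| (i) | $u_b(v-\cdot)$ | $\gamma$ | $d$ |
| (ii) | $u_b(v-\cdot)\otimes u_b(v'-\cdot)$ | $f$ | $2d$ |
| (iii) | $u_b(v)\,u_b(v'-\cdot)$ | $f(0,\cdot)$ | $2d$ |
| (iv) | $u_b(v-\cdot)\,u_b(v')$ | $f(\cdot,0)$ | $2d$ |
| (v) | $u_b(v)$ | $\gamma(0)$ | $2d$ |

**LEMMA 4.2.** (a) *In all five cases, $\|\bar k_b-\tau\|^2\le Cb^s$ and $\sup\|k_b\|^2\le Cb^{-\bar d-d}$.*

(b) *If $z$ has a density bounded by $\bar q^2$, with marginals bounded by $\bar q$, then*
$$\|\mathrm Ek_b(z)\|\le C,\qquad \mathrm E\|k_b(z)\|^2\le Cb^{-\bar d},\qquad \mathrm E\langle\phi,k_b(z)\rangle^2\le Cb^{d-\bar d}\|\phi\|^2 .$$
*In case* (v) *we have the sharper bounds $k_b^2\le Cb^{-2d}$ and $\mathrm Ek_b^2(z)\le Cb^{-d}$.*

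(c) *Let $D_b(x,y):=\iint u_b(v-x)u_b(v'-y)D(v,v')\,dv\,dv'$. On $\mathcal M_\delta$,*
$$\|D_b-D\|^2+\|D_b(0,\cdot)-D(0,\cdot)\|^2\le C\delta b^s.$$

*Proof.* Taylor's formula, applied in one variable at a time, gives $|\bar k_b-\tau|\le Cb^s$ and $|D_b-D|\le Cb^s$ everywhere. As in [7], we bound a squared $L_2$-norm by the product of the supremum and the $L_1$-norm. The $L_1$-norms are at most $C$ in cases (i)–(iv), by Lemma 2.2, and at most $C\delta$ in (c), by (2.1).

The remaining bounds follow from $|u_b|\le Cb^{-d}$, $\|u_b\|^2\le Cb^{-d}$ and Young's inequality. For example, in case (iii) the function $\mathrm Ek_b(z)$ has supremum and $L_1$-norm at most $C$, and
$$\mathrm E\|k_b(z)\|^2\le\bar q\|u_b\|^4,\qquad \mathrm E\langle\phi,k_b(z)\rangle^2\le\bar q^2\|u_b\|^2\|u\|_1^2\|\phi\|^2. \qquad ∎$$

Part (b) applies to the density $f$. For $n\ge1$ it also applies to the conditional law of $z_n$ given $x_0,\dots,x_{n-1}$.

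The next lemma allows us to divide by a smooth density that may vanish near the point of interest.

**LEMMA 4.3.** *There are finitely many closed balls $B_i$ in the unit ball, and bounded functions $w_i$ vanishing outside $B_i$, depending only on $d,s,L$, such that:*

(a) *$\int w_iP=P(0)$ for every polynomial $P$ of degree at most $\ell$;*

(b) *if $0\le G\in H(s,L)$ and $0<h\le G(x)^{1/s}$, then $G\ge G(x)/4$ on $x+hB_i$ for some $i$.*

*Proof.* The function $\phi(v):=G(x+hv)/G(x)$ is nonnegative, lies in $H(s,L)$, and has $\phi(0)=1$. Its Taylor polynomial $P$ at $0$ satisfies $|\phi-P|\le1/4$ on a ball $B=\{|v|\le c\}$ with $c\le1$.

Let $M:=\max_B|P|\ge1$. Since $P\ge-1/4$ on $B$, we have $M=P(v_0)$ for some $v_0\in B$. By equivalence of norms on polynomials, $|\nabla P|\le CM$ on $B$. Thus $P\ge1/2$, and so $\phi\ge1/4$, on $B\cap\{|v-v_0|\le1/(2C)\}$. This set contains a ball whose radius is bounded below, and hence a member of a fixed finite family of balls. This proves (b). For (a), let $w_i$ represent the functional $P\mapsto P(0)$ on the polynomials of degree at most $\ell$ in $L_2(B_i)$. ∎

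**Construction of the estimator.** Put $N:=\lfloor t/2\rfloor$, $\varepsilon:=\varepsilon_t$ and $\eta:=\varepsilon^{1/s}$, so that $t\eta^d=1/\varepsilon$. Let $\mathcal F:=\sigma(x_0,\dots,x_N)$. Conditionally on $\mathcal F$, Lemma 4.1 applies to $z_N,\dots,z_{2N-1}$.

By Lemmas 4.1 and 4.2, the function $g(x):=N^{-1}\sum_{n<N}u_\eta(x_n-x)$ satisfies
$$\mathrm E\|g-\gamma\|^2+\mathrm E[g(0)-\gamma(0)]^2\le C\varepsilon. \tag{4.1}$$
Let $G$ be the $L_2$-projection of $g$ onto
$$\Big\{\phi\in H(s,L):\ 0\le\phi\le\bar q,\ \int\phi\le1\Big\}.$$
This set is convex and contains $\gamma$. It is closed by the Arzelà–Ascoli theorem and Fatou's lemma. Hence $\|G-\gamma\|\le\|g-\gamma\|$.

Let $m(x)$ be the supremum of the averages of $|G-\gamma|$ over balls centred at $x$. By continuity, and because the Hardy–Littlewood maximal operator is bounded on $L_2$ ([14], Chapter I),
$$|G-\gamma|\le m,\qquad \mathrm E\|m\|^2\le C\varepsilon. \tag{4.2}$$

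If $G(x)<\varepsilon$, set $f^\circ(x,\cdot):=0$. Otherwise define two bandwidths depending on $x$:
$$h:=\min\{G(x),\sqrt\varepsilon\}^{1/s},\qquad a:=\eta/h .$$
Then $h\le a\le1$. Take the first $i$ provided by Lemma 4.3 (b), and put
$$w_x(v):=h^{-d}w_i((v-x)/h),\qquad W_x(v):=w_x(v)\,G(x)/G(v).$$
Both functions are bounded by $Ch^{-d}$ and vanish for $|v-x|>h$. Define
$$f^\circ(x,y):=\frac1N\sum_{n=N}^{2N-1}W_x(x_n)\,u_a(x_{n+1}-y).$$
The ratio $G(x)/G(v)$ is a multiplicative correction of the kind used in [9]. Note that the shape of the window varies with $x$, while the product $ah=\eta$ stays fixed.

**LEMMA 4.4.** *Let $U:=\{(x,y):G(x)\le G(y)\}$. For every process in $\mathcal M$,*
$$\mathrm E\iint_U(f^\circ-f)^2\le C\varepsilon,\qquad \mathrm E\|f^\circ(\cdot,0)-f(\cdot,0)\|^2\le C\varepsilon .$$

*Proof.* For a function $\phi$ of $y$, write $[\phi]^2:=\|\phi\|^2+\phi(0)^2$, which is the squared norm of $(\phi,\phi(0))$ in $L_2\oplus\mathbf R$. We shall find $R$ such that
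$$|f^\circ(x,y)-f(x,y)|\le C\sqrt\varepsilon\,G(x)+|R(x,y)|,\qquad \mathrm E\big([R(x,\cdot)]^2\,\big|\,\mathcal F\big)\le C\{\varepsilon G(x)+m^2(x)\}. \tag{4.3}$$
Both assertions then follow by integration, using (4.2), $\int G\le1$, $\int G^2\le\bar q$, and
$$\iint_UG^2(x)\,dx\,dy\le\iint G(x)G(y)\,dx\,dy\le1 .$$

If $G(x)<\varepsilon$, take $R(x,\cdot):=f(x,\cdot)$. Then $[R(x,\cdot)]^2\le C\gamma^2(x)\le C\{G^2(x)+m^2(x)\}$, as required.

Now let $G(x)\ge\varepsilon$. Put $q_a(y|v):=\int u_a(v'-y)q(v'|v)\,dv'$, so that $[q_a(\cdot|v)]\le C$. The map $k(v,v'):=W_x(v)u_a(v'-\cdot)$ has stationary mean $\bar k=\int W_x(v)\gamma(v)q_a(\cdot|v)\,dv$. Since $W_xG=G(x)w_x$,
$$\bar k-f(x,\cdot)=G(x)\beta+\int W_x(v)(\gamma-G)(v)\,q_a(\cdot|v)\,dv+(G-\gamma)(x)\,q(\cdot|x), \tag{4.4}$$
where
$$\beta:=\int w_x(v)q_a(\cdot|v)\,dv-q(\cdot|x).$$
The last two terms of (4.4) have norm $[\,\cdot\,]$ at most $Cm(x)$, and we include them in $R$.

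Assumption 2.1 (c) and Lemma 4.3 (a) give $|\beta|\le C(a^s+h^s)\le Ca^s$. Also $\|\beta\|_1\le C$. There are two cases.

- If $G(x)\ge\sqrt\varepsilon$, then $a^s=\sqrt\varepsilon$, and $G(x)|\beta|$ is bounded by the term $C\sqrt\varepsilon\,G(x)$ in (4.3).
- If $G(x)<\sqrt\varepsilon$, then $a^s=\varepsilon/G(x)\le1$. Hence $[G(x)\beta]^2\le CG^2(x)a^s=C\varepsilon G(x)$, and we include $G(x)\beta$ in $R$.

The last part of $R$ is $f^\circ(x,\cdot)-\bar k$. Writing $\gamma\le G+|\gamma-G|$, we find
$$\iint[k]^2f\le Ca^{-d}\int W_x^2\gamma\le C(ah)^{-d}\{G(x)+m(x)\},\qquad \sup[k]^2\le C(ah)^{-2d}.$$
Since $t(ah)^d=1/\varepsilon$, Lemma 4.1 yields
$$\mathrm E\big([f^\circ(x,\cdot)-\bar k]^2\,\big|\,\mathcal F\big)\le C\{\varepsilon G(x)+\varepsilon m(x)+\varepsilon^2\}.$$
Finally, $\varepsilon m\le\varepsilon^2+m^2$ and $\varepsilon\le G(x)$. This proves (4.3). ∎

**LEMMA 4.5.** *There are estimators $\tilde D$ of $D$ and $\tilde D_0$ of $D(0,\cdot)$, not depending on $\delta$, whose MISE on $\mathcal M_\delta$ is at most $Cr_t(\delta)$ for every $\delta$.*

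*Proof.* We treat both at once. For $\tilde D_0$, all functions below are restricted to $x=0$. Let $\lambda:=t^{-1/(s+2d)}$, and let $\mathcal B$ be the set of numbers $2^j\lambda\le1$, $j=0,1,\dots$ For $b\in\mathcal B$ put
$$\hat D_b(x,y):=\frac1N\sum_{n<N}\big[u_b(x_n-x)u_b(x_{n+1}-y)-u_b(x_n-y)u_b(x_{n+1}-x)\big].$$
As $tb^d\ge1$, Lemmas 4.1 and 4.2 give
$$\mathrm E\|\hat D_b-D\|^2\le C(\delta b^s+t^{-1}b^{-2d}).$$
Choose $b^*\in\mathcal B$ within a factor $2$ of $(t\max\{\delta,\sqrt\varepsilon\})^{-1/(s+2d)}\in[\lambda,1]$. At $b=b^*$ the bound is at most $Cr_t(\delta)$.

We select the bandwidth by the usual hold-out method. Let $D'$ be the analogue of $\hat D_\lambda$ computed from $z_N,\dots,z_{2N-1}$. Let $\tilde D$ be a member of $\{\hat D_b\}$ nearest to $D'$. With $\xi:=D'-D_\lambda$, this choice gives
$$\|\tilde D-D_\lambda\|^2-\|\hat D_{b^*}-D_\lambda\|^2\le2\langle\xi,\tilde D-\hat D_{b^*}\rangle\le2Z\|\tilde D-\hat D_{b^*}\|,$$
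where
$$Z:=\max_{b\in\mathcal B}\ |\langle\xi,\hat D_b-\hat D_{b^*}\rangle|\,\big/\,\|\hat D_b-\hat D_{b^*}\|.$$
By the triangle inequality, $\|\tilde D-D_\lambda\|\le\|\hat D_{b^*}-D_\lambda\|+2Z$.

The maximum defining $Z$ involves at most $C\log t$ directions, all $\mathcal F$-measurable. Apply Lemma 4.1 to each, using the last displayed bound in Lemma 4.2 (b) and $t\lambda^{2d}\ge1$. We obtain
$$\mathrm EZ^2\le C\log t\,(t^{-1}\lambda^{-d}+t^{-2}\lambda^{-3d})\le Ct^{-(s+d)/(s+2d)}\log t\le C\varepsilon,$$
because $(s+d)^2>s(s+2d)$. It remains to note that $\|D_\lambda-D\|^2\le C\delta r_t\le Cr_t(\delta)$. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Define
$$\tilde f(x,y):=\begin{cases}f^\circ(x,y)&\text{if }(x,y)\in U,\\ f^\circ(y,x)+\tilde D(x,y)&\text{otherwise.}\end{cases}$$
If $(x,y)\notin U$, then $(y,x)\in U$. Since $f(x,y)=f(y,x)+D(x,y)$, Lemmas 4.4 and 4.5 give $\mathrm E\|\tilde f-f\|^2\le Cr_t(\delta)$.

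Next put $g_0:=\max\{g(0),\rho\}$ and
$$\tilde p(y):=f^\circ(y,0)/g_0,\qquad \tilde q(y):=[f^\circ(y,0)+\tilde D_0(y)]/g_0 .$$
The numerators estimate $\gamma(0)p(\cdot|0)$ and $\gamma(0)q(\cdot|0)$ with MISE at most $C\varepsilon$ and $Cr_t(\delta)$, respectively. On $\mathcal M_\delta^\rho$ we have $|g_0-\gamma(0)|\le|g(0)-\gamma(0)|$, and both conditional densities have norm at most $C$. Since $g_0\ge\rho$, the remaining upper bounds follow from (4.1).

*Lower bounds.* Let $\chi$ be a smooth, compactly supported probability density equal to $1/2$ on $[-1/2,1/2]^d$, and put $\chi_\Lambda(x):=\Lambda^{-d}\chi(x/\Lambda)$. Fix $\Lambda_0\ge1$ such that $\chi_\Lambda\le\bar q/2$ and $\chi_\Lambda\in H(s,L/2)$ for all $\Lambda\ge\Lambda_0$. Set $\rho_0:=\Lambda_0^{-d}/4$.

Given $b>0$ and $\sigma$ with $b^s\le\sigma\le1$, define
$$\nu:=\tfrac12\chi_{\Lambda_0}+\tfrac12\chi_\Lambda(\cdot-y^*),\qquad \Lambda^d:=\Lambda_0^d\,\sigma b^{-s},$$
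where $y^*$ makes the two supports disjoint. Then $\nu=\rho_0$ on the cube $A$ of side $\Lambda_0$ centred at $0$, and $\nu=\rho_0b^s/\sigma$ on a cube $A'$ of side $\Lambda$.

Pack $A$ with $\asymp b^{-d}$ disjoint open cubes $S$ of side $b$, one of which, $S_0$, is centred at $0$. Pack $A'$ with $\asymp\sigma b^{-s-d}$ such cubes $T$. Let $\psi$ be smooth and compactly supported in $(-1/2,1/2)^d$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Let $\psi_S,\psi_T$ be the translates of $\psi(\cdot/b)$ to $S,T$. For arrays $\theta$ of signs, consider the two families
$$q_\theta(y|x):=\nu(y)+\kappa\rho_0b^s\sum_T\theta_T\,\psi_T(y), \tag{4.5}$$
$$q_\theta(y|x):=\nu(y)+\kappa\rho_0b^s\sum_{S,T}\theta_{ST}\,\psi_S(x)\psi_T(y). \tag{4.6}$$

In both, $|q_\theta(y|x)-\nu(y)|\le\kappa\sigma\nu(y)$. A sum of functions in $H(s,C)$ with disjoint supports lies in $H(s,2C)$. Hence, for a small fixed $\kappa\le\min\{\alpha,1/2\}$, these are transition densities satisfying Assumption 2.1. We start each process from its invariant law.

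The processes (4.5) are i.i.d. and belong to $\mathcal M_0^{\rho_0}$. For (4.6) the invariant density is $\nu$, because $\int\nu\psi_S=0$. Moreover $|D(x,y)|\le2\kappa\sigma\nu(x)\nu(y)$, so these processes belong to $\mathcal M_\sigma^{\rho_0}$.

If $\theta$ and $\theta'$ differ in one sign, the Kullback divergence between the laws of $x_0,\dots,x_t$ is at most
$$(t+1)\iint\gamma(x)\frac{(q_\theta-q_{\theta'})^2}{q_{\theta'}}\,dx\,dy\le\begin{cases}C\kappa^2t\sigma b^{s+d}&\text{for (4.5)},\\ C\kappa^2t\sigma b^{s+2d}&\text{for (4.6)},\end{cases} \tag{4.7}$$
with $C$ independent of $\kappa$. We take $\kappa$ so small that $C\kappa^2\le1$.

We use Assouad's lemma in the following form ([15], Theorem 2.12). Suppose that these divergences are at most $1$, and that the target is $\tau_0+\sum_i\theta_i\phi_i$ with orthogonal $\phi_i$. Then every estimator has maximal MISE at least $c\sum_i\|\phi_i\|^2$.

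In (4.5), take $\sigma=1$ and $b=t^{-1/(s+d)}$. Here $\gamma=q(\cdot|0)=p(\cdot|0)$, and $f(x,y)=\rho_0\gamma(y)$ for $x\in A$. For all four targets, with $f$ restricted to $A\times\mathbf R^d$, we get the lower bound $cb^{-s-d}b^{2s+d}=c\varepsilon_t$. This proves (c), and also (a) and (b) when $\delta\le\sqrt{\varepsilon_t}$.

If $\delta>\sqrt{\varepsilon_t}$, use (4.6) with $\sigma=\delta$ and $b=(t\delta)^{-1/(s+2d)}$; then $b^s\le\sigma$. For $f$ there are $\asymp\delta b^{-s-2d}$ terms, each of squared norm $\asymp b^{2s+2d}$. For $q(\cdot|0)$ only $S=S_0$ contributes, giving $\asymp\delta b^{-s-d}$ terms of squared norm $\asymp b^{2s+d}$. In both cases the lower bound is
$$c\delta b^s=c\,\delta^{2d/(s+2d)}r_t. \qquad ∎$$

**Proof of Theorem 3.2.** (a), (b). Let $k_n:=k_{b_n}$ be one of the maps (i), (ii), (iii), (v), with $b_n=(n+1)^{-1/(s+\bar d)}$. Put $V_n:=b_n^{-\bar d}$, so that $V_t/t\asymp b_t^s\asymp t^{-s/(s+\bar d)}$. Lemmas 4.1 and 4.2 give
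$$\Big\|\frac1t\sum_{n<t}\bar k_n-\tau\Big\|\le\frac Ct\sum_{n<t}b_n^{s/2}\le Cb_t^{s/2},\qquad \mathrm E\Big\|\sum_{n<t}[k_n(z_n)-\bar k_n]\Big\|^2\le CtV_t .$$
This gives the bounds in mean for these four statistics. For the a.s. bounds we must show that the last squared norm is $O(tV_t)$ a.s.

The term $n=0$ is bounded and may be dropped. For $n\ge1$ write
$$k_n(z_n)-\bar k_n=\Delta_n+e_n(x_{n-1}),\qquad \Delta_n:=k_n(z_n)-\mathrm E[k_n(z_n)\mid x_0,\dots,x_{n-1}].$$
The functions $e_n$ are bounded by $C$ and have stationary mean zero. By Lemma 4.1, their sum over any block of $l$ consecutive indices has second moment at most $Cl$. Splitting an initial segment into dyadic blocks gives
$$\mathrm E\max_{t\le2^j}\Big\|\sum_{1\le n<t}e_n(x_{n-1})\Big\|^2\le Cj^22^j .$$
Since $V_t$ grows like a power of $t$, the Borel–Cantelli lemma shows that this squared norm is $o(tV_t)$ a.s.

The $\Delta_n$ with indices of one parity are martingale differences. Let $Y_t$ be their sum over $n<t$, and put
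$$X_t:=\|Y_t\|^2-\sum\mathrm E\big(\|\Delta_n\|^2\mid x_0,\dots,x_{n-1}\big),$$
summing over the same indices. The subtracted sum is at most $CtV_t$. The process $X_t$ is a martingale whose increments are $2\langle Y_n,\Delta_n\rangle$ plus the conditionally centred $\|\Delta_n\|^2$. By Lemma 4.2,
$$\mathrm E\langle Y_n,\Delta_n\rangle^2\le Cb_n^dV_n\,\mathrm E\|Y_n\|^2\le Cnb_n^dV_n^2,\qquad \mathrm E\|\Delta_n\|^4\le Cb_n^{-d}V_n^2 .$$
Consequently,
$$\mathrm EX_t^2\le C(tV_t)^2\big(b_t^d+t^{-1}b_t^{-d}\big).$$
The last factor decays like a power of $t$. Doob's inequality and the Borel–Cantelli lemma along $t=2^j$ give $\|Y_t\|^2=O(tV_t)$ a.s., as required. This proves the assertions on $I_t$ and $\bar I_t$.

On the event $\hat\gamma_t(0)\ge\rho/2$ we have
$$J_t\le C\big\{\|\hat f_t(0,\cdot)-f(0,\cdot)\|^2+[\hat\gamma_t(0)-\gamma(0)]^2\big\}.$$
By case (v), this event occurs a.s. for all large $t$. Cases (iii) and (v) then give $J_t=O(r_t)$ a.s., and they bound the contribution of this event to $\mathrm EJ_t$ by $Cr_t$.

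If $u\ge0$, then $\hat q_t(\cdot|0)$ is zero or a convex combination of the functions $u_{b_n}(x_{n+1}-\cdot)$. Thus $J_t\le Cb_t^{-d}$ always. Once $t$ is so large that $|t^{-1}\sum\bar k_n-\gamma(0)|\le\rho/4$ in case (v), Chebyshev's inequality and Lemma 4.1 give $\mathrm P(\hat\gamma_t(0)<\rho/2)\le C/(tb_t^d)$. The complementary event therefore contributes at most $C/(tb_t^{2d})\le Cr_t$. The finitely many smaller $t$ are absorbed in $C$.

(c) Use (4.5) with $\sigma=1$, with $b=\lambda:=t^{-1/(s+2d)}$, and with all signs equal. This gives two i.i.d. processes with densities $\nu\pm\phi$, where $\|\phi\|^2\asymp\lambda^s=r_t$ and $\langle\nu,\phi\rangle=0$.

Write $K_b\phi:=\int u_b(v-\cdot)\phi(v)\,dv$. Since $\phi$ has mean zero on each $T$, we may subtract from the kernel its average over each $T$. This yields
$$\sup|K_b\phi|\le C\lambda^s\sup_{|v|\le\sqrt d\,\lambda/b}\|u(\cdot+v)-u\|_1 .$$
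Also $\|K_b\phi\|_1\le C$. Translation is continuous in $L_1$, so for each $\zeta>0$ there is $M$, independent of $t$, such that $\|K_b\phi\|\le\zeta\|\phi\|$ for all $b\ge M\lambda$.

Suppose first that at most $\zeta t$ of the $b_n$ are smaller than $M\lambda$. The biases of $\hat f_t$ under the two processes differ by
$$2\Big[\frac1t\sum_{n<t}(K_{b_n}\otimes K_{b_n})\Phi-\Phi\Big],\qquad \Phi:=\nu\otimes\phi+\phi\otimes\nu .$$
Here $\|\Phi\|=\sqrt2\,\|\nu\|\|\phi\|$, while the average has norm at most $2\zeta\|u\|_1(1+\|u\|_1)\|\nu\|\|\phi\|$. Fix $\zeta$ so small that this is at most $\|\Phi\|/2$. Then one of the two biases has squared norm at least $cr_t$.

Suppose instead that more than $\zeta t$ of the $b_n$ are smaller than $M\lambda$, and take either process. Put $U_n(v):=u_{b_n}(v-\cdot)-K_{b_n}\gamma$. Then $t(\hat f_t-\mathrm E\hat f_t)$ equals $\sum_nU_n(x_n)\otimes U_n(x_{n+1})$ plus a sum of functions of single observations. By independence, the tensor terms are orthogonal in mean square to one another and to all those functions. For large $t$ it follows that
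$$\mathrm E\bar I_t\ge t^{-2}\sum_{n<t}\big(b_n^{-d}\|u\|^2-\|K_{b_n}\gamma\|^2\big)^2\ge c\,t^{-1}\lambda^{-2d}=cr_t. \qquad ∎$$

**Proof of Theorem 3.3.** We superpose infinitely many copies of (4.6) with random signs, following the usual method for individual lower bounds ([6], Chapter 3). Constants may now depend on $\{\omega_k\}$.

Choose $\pi_k\ge ck^{-2}$ with $\sum_{k\ge1}\pi_k=1/2$ and $\omega_k/\pi_k\to0$. Put
$$h_k:=h_0\,2^{-k/(s+2d)},\qquad \Lambda_k^d:=2\Lambda_0^d\,\pi_kh_k^{-s}\qquad(k\ge1),$$
where $h_0\le1$ is so small that every $\Lambda_k\ge\Lambda_0$. Let
$$\nu:=\tfrac12\chi_{\Lambda_0}+\sum_k\pi_k\,\chi_{\Lambda_k}(\cdot-y_k),$$
with disjoint supports. Then $\nu=\rho_0h_k^s$ on a cube $A_k$ of side $\Lambda_k$.

For each $k$, add to $\nu(y)$ the perturbation in (4.6), built from cubes $S\subset A$ and $T\subset A_k$ of side $h_k$. All the cubes $T$ are disjoint. The earlier verification therefore shows that each choice of signs gives a process in $\mathcal M$ with invariant density $\nu$. We start it from $\nu$.

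The *cells of level $k$* are all the products $S\times T$ of that level if the target is $f$, and the products $S_0\times T$ if it is $q(\cdot|0)$. Their number $n_k$ grows at least geometrically. The target is a fixed function plus a sum of signed orthogonal terms, one for each cell. Each term of level $k$ has squared norm $\asymp\pi_kh_k^s/n_k$.

A cell of level $k$ has stationary probability $\rho_0^2h_k^{s+2d}\le2^{-k}/16$. So the number of $n<2^k$ for which $z_n$ falls in such a cell has mean at most $n_k/16$. By Lemma 4.1 its variance is at most $Cn_k$. With probability at least $1-C/n_k$, therefore, at least half the cells of level $k$ are unvisited.

Now let the signs be independent and uniform. The likelihood of $x_0,\dots,x_{2^k}$ does not involve the signs of unvisited cells. Given these observations, those signs are thus still independent and uniform.

Fix $t\le2^k$. Subtract the fixed function from the estimator and consider its coefficients on the orthogonal terms. If at least $n_k/2$ cells are unvisited, Hoeffding's inequality shows that, outside an event of conditional probability $e^{-n_k/16}$, at least $n_k/8$ coefficients of level $k$ vanish or have the wrong sign. Bessel's inequality then gives $\mathrm{ISE}_t\ge c\pi_kh_k^s$.

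The series $\sum_k(C/n_k+2^ke^{-n_k/16})$ converges. Hence, a.s. under the joint law of the signs and the process,
$$\min_{t\le2^k}\mathrm{ISE}_t\ge c\pi_kr_{2^k}\ge\omega_kr_{2^k}\quad\text{for all large }k.$$
By Fubini's theorem, this holds a.s. for almost every fixed choice of signs.

For $\gamma$, use (4.5) instead of (4.6), with $h_k:=h_02^{-k/(s+d)}$, and take the cubes $T$ as cells. The process is then i.i.d., and each cell has probability $\rho_0h_k^{s+d}\le2^{-k}/4$. The expected number of visits by $x_0,\dots,x_{2^k}$ is at most $3n_k/8$, and the rest of the argument is unchanged. ∎
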